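# THE REGULARIZATION THRESHOLD FOR $L_1$-STABILITY

Claude

*Autonomous unpublished manuscript*

The classical stability bounds for Tikhonov regularization require the parameter $\lambda$ to be much larger than $1/n$. We ask how small $\lambda$ may be if only $L_1$-stability is required. For the square loss, the answer is $\lambda=e^{-o(\sqrt n)}$. More precisely, once $\lambda$ is below a fixed negative power of $n$, the worst $L_1$-stability over all bounded kernels and all distributions, averaged over the sample sizes from $n$ to $2n$, has exact order $\min\{1,\log(1/\lambda)/\sqrt n\}$. We also show that the averaging cannot be omitted, and that the upper bound fails for support vector machines.

*Keywords*: Stability; Tikhonov regularization; kernel methods; interpolation.

## 1. Introduction

Regularization is the standard way of making a learning algorithm insensitive to individual observations. How much of it is needed depends on how sensitivity is measured. We study this dependence in the framework of Rakhlin, Mukherjee and Poggio [11].

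Let $\mu$ be a probability measure on $\mathcal Z=\mathcal X\times[-1,1]$, and let $S_n=(z_1,\dots,z_n)$ be an i.i.d. sample from $\mu$. Inside expectations, $z=(x,y)$ and $z'=(x',y')$ are further independent draws. We write $S+z$ for the sample $S$ with $z$ added, and $S^{\setminus i}$ for $S$ with its $i$th point removed.

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with measurable feature map $\varphi$ and kernel $K$, normalized so that $K(x,x)\le1$. *Tikhonov regularization with the square loss* outputs

$$f_S=\arg\min_{f\in\mathcal H}\ \sum_{(x,y)\in S}(f(x)-y)^2+\gamma\|f\|^2,\qquad\gamma>0.\tag{1.1}$$

The usual parameter is $\lambda=\gamma/n$. As in [1], deleting a point removes one term of the sum and leaves $\gamma$ unchanged.

The output is evaluated by a bounded loss $\ell(S;z)=\psi(f_S(x),y)\in[0,M]$. We assume that each function $\psi(\cdot,y)$ is $B$-Lipschitz and has total variation at most $V$. The *truncated square loss* $\min\{(t-y)^2,1\}$ has $B=V=2$. The square loss of the prediction clipped to $[-1,1]$ has $B=V=4$.

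**Definition 1.1.** The $L_1$-stability of the algorithm is

$$\beta_1(n):=\mathbb E|\ell(S_n;z)-\ell(S_{n-1};z)|.$$

This is Definition 4.1 of [11], averaged over the sample. It is also called hypothesis stability. It can be small when the in-sample notions of stability fail.

**Example 1.2.** Let $x$ be uniform on $Q\gg n$ points, $y=1$, $K(x,x')=\mathbf 1_{x=x'}$ and $\gamma\le1$. Under the truncated square loss, the empirical error is at most $1/4$ and the expected error is at least $1-n/Q$. Thus for $\lambda\le1/n$ neither Uniform Stability nor the Average Stability of [11] can be guaranteed. Nevertheless, $\beta_1(n)\le1/Q$.

**Our goal is to find the least regularization that makes $\beta_1$ small for every kernel and every distribution.** Isolated sample sizes can be unstable because of interpolation peaks (Example 5.5). We therefore study, for the truncated square loss,

$$\bar\beta(N,\gamma):=\sup_{\mathcal X,K,\mu}\ \frac1N\sum_{n=N+1}^{2N}\beta_1(n).$$

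We prove that, for large $N$ and all $\gamma\le(2N)^{-44}$,

$$\bar\beta(N,\gamma)\asymp\min\left\{1,\frac{\log(1/\gamma)}{\sqrt N}\right\},\tag{1.2}$$

with absolute constants. For instance, $\gamma=N^{-100}$ already forces an average $L_1$-stability of $O(\log N/\sqrt N)$, whatever the data distribution.

Section 2 reviews earlier work and explains the idea of the proof. Section 3 gives two inequalities for general symmetric functions of a sample. Section 4 uses them to prove the upper bound in (1.2). Section 5 proves the lower bound and shows that neither the square loss nor the averaging can be dropped. Section 6 lists open problems.

## 2. Historical Remarks and Motivation

$L_1$-stability goes back to the work of Devroye and Wagner [3] on the deleted (leave-one-out) estimate. For Tikhonov regularization with a convex Lipschitz loss, Bousquet and Elisseeff [1] proved Uniform Stability of order $1/(\lambda n)$. This bounds $\beta_1$ as well, and it is the bound available in [11]. Celisse and Guedj [2] bounded the $L_q$-stability of (1.1) directly. Their bound is polynomial in $1/\lambda$ and also requires $\lambda\gtrsim1/n$.

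Results for weaker regularization depend on the design. Rangamani, Rosasco and Poggio [12] bound the cross-validation stability of kernel interpolation through the conditioning of the kernel matrix. Zou, Rahnama Rad and Maleki [15] obtain loss stability of order $n^{-1/2}$ in proportional dimension, under strong convexity and moment assumptions. Misiakiewicz and Saeed [8] prove consistency of generalized cross-validation down to $\lambda=0$, under concentration assumptions on the features. Bagging gives stability without such assumptions [13], but changes the algorithm. We know of no earlier distribution-free bound on $\beta_1$ for (1.1) that is logarithmic in $1/\lambda$.

The idea of our proof is as follows. The signed increments $\mathbb E[\ell(S_{n+1};z)-\ell(S_n;z)]$ telescope in $n$. To remove the absolute value in $\beta_1$, we multiply each increment by its sign and sum by parts. What remains is the error of a deleted estimate in which the sign plays the role of the loss. The sign itself can be very unstable. However, it splits into $O(\log(N/\gamma))$ pieces, and within one piece two observations rarely have a large effect on each other in both directions.

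Several ingredients have precedents. Testing a function against the signs of its increments was used for polynomial threshold functions in [4, 6]. Lemmas 3.2 and 3.3 are analogues of the isometry and duality formulas for the Kabanov–Skorohod integral [7], and the first starts from the second-moment expansion in [11, Sec. 4]. Lemma 4.1 is a potential argument of the kind used in [10, 14]. The lower bound uses Blaschke products and the balance of scales behind Newman's rate $e^{-c\sqrt n}$ in rational approximation [9].

## 3. Bounding Increments by Deleted Estimates

Throughout this section, $1\le h\le N$ are integers. Let $u(S;z)=(u_k(S;z))_k\in\mathbb R^d$ be measurable, defined for samples of every size, and symmetric in $S$. Assume that

$$\sum_k|u_k(S;z)|\le1.$$

The error of the deleted estimate for $u$ is

$$\Phi_n[u]:=\mathbb E_z u(S_n;z)-\frac1n\sum_{i=1}^n u(S_n^{\setminus i};z_i).$$

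### 3.1. *Summing the second moments*

**Definition 3.1.** The Mutual Stability of $u$ is

$$\chi_n:=\mathbb E\big\langle u(S_n+z';z)-u(S_n;z),\ u(S_n+z;z')-u(S_n;z')\big\rangle.$$

This quantity is small if, for most pairs of points, at least one has little effect on the other. That is enough to control the deleted estimate after summing over $n$.

**Lemma 3.2.**

$$\sum_{n=N+1}^{N+h}\mathbb E\|\Phi_n[u]\|_2^2\le5+\sum_{n=N}^{N+h-1}\chi_n.$$

**Proof.** Put

$$\begin{aligned}
a_n&=\mathbb E\langle u(S_n;z),u(S_n;z')\rangle,\\
b_n&=\mathbb E\langle u(S_n+z';z),u(S_n;z')\rangle,\\
c_n&=\mathbb E\langle u(S_n+z';z),u(S_n+z;z')\rangle.
\end{aligned}$$

Exchanging $z$ and $z'$ in one cross term gives $\chi_n=a_n-2b_n+c_n$. For $n\ge2$,

$$\begin{aligned}
\mathbb E\|\Phi_n[u]\|_2^2&=a_n-2b_{n-1}+\frac{n-1}{n}c_{n-2}+\frac1n\mathbb E\|u(S_{n-1};z)\|_2^2\\
&\le\chi_{n-1}+(a_n-a_{n-1})+(c_{n-2}-c_{n-1})+\frac2n.
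\end{aligned}$$

The equality comes from expanding the square and using symmetry. Now sum over $n$, and note that $0\le a_n\le1$, $|c_n|\le1$ and $\sum_{n=N+1}^{N+h}2/n\le2$. □

### 3.2. *Summation by parts*

**Lemma 3.3.** *Let $G$ be a measurable symmetric function of the sample with $|G|\le V/2$, and let $\bar u=\sum_ku_k$. Then*

$$\sum_{n=N}^{N+h-1}\mathbb E\big[(G(S_n+z)-G(S_n))\,\bar u(S_n;z)\big]\le V+\frac V2\sqrt{dh\Big(5+\sum_{n=N}^{N+h-1}\chi_n\Big)}.$$

**Proof.** Let $e_n=\mathbb E[G(S_n)\bar u(S_n;z)]$, so that $|e_n|\le V/2$. By symmetry,

$$\begin{aligned}
\mathbb E[G(S_n+z)\bar u(S_n;z)]&=\mathbb E\Big[G(S_{n+1})\frac1{n+1}\sum_{i=1}^{n+1}\bar u(S_{n+1}^{\setminus i};z_i)\Big]\\
&=e_{n+1}-\mathbb E\big[G(S_{n+1})\Phi_{n+1}[\bar u]\big].
\end{aligned}$$

The sum in the statement is therefore at most

$$e_{N+h}-e_N+\frac V2\sum_{n=N+1}^{N+h}\mathbb E|\Phi_n[\bar u]|.$$

Since $|\Phi_n[\bar u]|\le\sqrt d\,\|\Phi_n[u]\|_2$, the Cauchy–Schwarz inequality and Lemma 3.2 finish the proof. □

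## 4. Bounding the $L_1$-Stability

### 4.1. *The effect of one observation*

Let $A_S=\gamma I+\sum_{(x,y)\in S}\varphi(x)\otimes\varphi(x)$, and define

$$K_S(x,x')=\gamma\langle\varphi(x),A_S^{-1}\varphi(x')\rangle,\qquad s_S(x)=\gamma+K_S(x,x),\qquad r_S(z)=y-f_S(x).$$

Then $|K_S|\le1$ and $\gamma\le s_S\le\gamma+1$. The Sherman–Morrison formula gives

$$f_{S+z'}(x)=f_S(x)+\frac{K_S(x,x')}{s_S(x')}\,r_S(z'),\tag{4.1}$$

$$K_{S+z'}(x_0,x)=K_S(x_0,x)-\frac{K_S(x,x')}{s_S(x')}\,K_S(x_0,x').\tag{4.2}$$

We measure the interaction of two points by

$$\rho_S^2(x,x'):=\frac{K_S(x,x')^2}{s_S(x)s_S(x')}<1.$$

**Lemma 4.1.** $\displaystyle\sum_{n\ge0}\mathbb E\rho_{S_n}^2(x,x')\le\log(1+1/\gamma)$.

**Proof.** By (4.2), $s_{S+z'}(x)=s_S(x)(1-\rho_S^2(x,x'))$. Hence

$$\mathbb E\rho^2_{S_n}(x,x')\le\mathbb E\log s_{S_n}(x)-\mathbb E\log s_{S_{n+1}}(x).$$

The right-hand sides telescope, and $\gamma\le s_S\le\gamma+1$. □

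### 4.2. *Decomposing the sign*

Fix a test point $z_0=(x_0,y_0)$, and set

$$v_S(z)=\big(r_S(z),\,K_S(x_0,x)\big)\in\mathbb R^2.$$

If $v_S(z)=(v_1,v_2)$, then (4.1) reads

$$f_{S+z}(x_0)-f_S(x_0)=v_1v_2/s_S(x).\tag{4.3}$$

By (4.1) and (4.2), both coordinates obey the same update:

$$v_{S+z'}(z)-v_S(z)=-\frac{K_S(x,x')}{s_S(x')}\,v_S(z').\tag{4.4}$$

We split the sign of the product $v_1v_2$ according to the size of the *ratio* $v_1/v_2$. For $k\in\mathbb Z$, let

$$H_k(v)=\operatorname{sign}(v_1v_2)\,\Big(1-\big|\log|v_1/v_2|-k\big|\Big)_+,$$

with $H_k(v)=0$ if $v_1v_2=0$. For each $v$, at most two of these numbers are nonzero. If $v_1v_2\ne0$, their absolute values sum to one. Given an integer $J\ge1$, define

$$u_k(S;z)=H_k(v_S(z)),\qquad|k|\le J.\tag{4.5}$$

This $u$ satisfies the assumptions of Sec. 3 with $d=2J+1$.

**Lemma 4.2.** *The function (4.5) has $\chi_n\le100\,\mathbb E\rho_{S_n}^2(x,x')$.*

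**Proof.** Let $\|v\|_{(k)}^2=e^{-2k}v_1^2+v_2^2$. We first show that, for all $v,w\in\mathbb R^2$,

$$\|v\|_{(k)}\,|H_k(v+w)-H_k(v)|\le5\|w\|_{(k)}.\tag{4.6}$$

By rescaling the first coordinate we may take $k=0$. The cases $v=0$ and $v+w=0$ are immediate.

Away from the origin, $H_0$ is a continuous, piecewise smooth, $\pi$-periodic function of the polar angle $\theta$. Its derivative is either zero or has absolute value $|\tan\theta|+|\cot\theta|\le e+e^{-1}$. The angle $\alpha\in[0,\pi/2]$ between the lines spanned by $v$ and $v+w$ satisfies

$$\alpha\le\frac\pi2\sin\alpha\le\frac\pi2\,\frac{\|w\|_2}{\|v\|_2}.$$

Since $(e+e^{-1})\pi/2<5$, this proves (4.6).

Now put $v=v_S(z)$, $v'=v_S(z')$ and

$$\Delta_k=u_k(S+z';z)-u_k(S;z),\qquad\Delta_k'=u_k(S+z;z')-u_k(S;z').$$

By (4.4) and (4.6),

$$\|v\|_{(k)}|\Delta_k|\le\frac{5|K_S(x,x')|}{s_S(x')}\|v'\|_{(k)},\qquad\|v'\|_{(k)}|\Delta_k'|\le\frac{5|K_S(x,x')|}{s_S(x)}\|v\|_{(k)}.$$

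If $v$ and $v'$ are nonzero, we multiply these inequalities. The norms cancel, leaving $|\Delta_k\Delta_k'|\le25\rho_S^2(x,x')$. If $v$ or $v'$ is zero, then $\Delta_k\Delta_k'=0$ by (4.4). Finally, $\Delta_k\ne0$ for at most four values of $k$. □

### 4.3. *The upper bound*

Combining the lemmas gives the main theorem.

**Theorem 4.3.** *Let $1\le h\le N$ and $L=\max\{1,\log N,\log(1/\gamma),\log(B/V)\}$. For every kernel with $K(x,x)\le1$ and every $\mu$, the algorithm (1.1) satisfies*

$$\frac1h\sum_{n=N+1}^{N+h}\beta_1(n)\le\frac{31\,VL}{\sqrt h}.$$

*The same bound holds if the test point in Definition 1.1 is any fixed $z_0\in\mathcal Z$.*

**Proof.** It suffices to treat a fixed $z_0$ and then integrate. Let $\phi(t)+V/2$ be the variation of $\psi(\cdot,y_0)$ on $(-\infty,t]$. Then $\phi$ is nondecreasing and $B$-Lipschitz, and $|\phi|\le V/2$. Put $G(S)=\phi(f_S(x_0))$ and $D=G(S+z)-G(S)$. Then

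$$|\ell(S+z;z_0)-\ell(S;z_0)|\le|D|.$$

Take $u$ from (4.5) with $J=\lceil5L\rceil$, and write $v_S(z)=(v_1,v_2)$. We have $\bar u(S;z)=\omega\operatorname{sign}(v_1v_2)$, where $\omega\in[0,1]$, and $\omega=1$ if $|\log|v_1/v_2||\le J$. By (4.3) and the monotonicity of $\phi$,

$$|D|=D\,\bar u(S;z)+(1-\omega)|D|.\tag{4.7}$$

Consider the last term, for a sample of size at most $2N$. Comparison with $f=0$ in (1.1) gives $\|f_S\|^2\le2N/\gamma$. Hence $|v_1|\le1+\sqrt2e^L\le2e^L$, while $|v_2|\le1$. If $\omega<1$, then $|v_1v_2|\le e^{-J}\max\{v_1^2,v_2^2\}$. Therefore, by (4.3),

$$(1-\omega)|D|\le\frac B\gamma\,e^{-J}\cdot4e^{2L}\le4Ve^{4L-J}\le\frac{4V}N.$$

For the first term in (4.7) we use Lemma 3.3. Here $d=2J+1\le13L$. Lemmas 4.1 and 4.2 give

$$5+\sum_{n=N}^{N+h-1}\chi_n\le5+100\log(1+e^L)\le205L.$$

Taking $S=S_n$ in (4.7) and summing over $N\le n<N+h$, we obtain

$$\sum_n\mathbb E|D|\le4V+V+\frac V2\sqrt{13L\cdot h\cdot205L}\le31\,VL\sqrt h.\qquad\square$$

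**Remark 4.4.** The window can be short. If $\gamma$ is polynomially small in $N$, then $\beta_1(n)$ is small for most $n$ in any window of length $h\gg\log^2N$. Also, $B$ enters only through its logarithm, so the theorem covers ramp approximations of the classification loss with margin $e^{-o(\sqrt N)}$.

## 5. Lower Bounds

In this section, $c$ denotes a positive absolute constant and $N$ is larger than an absolute constant. Kernels are specified by their feature vectors.

### 5.1. *Interpolation computes parity*

The kernel $\operatorname{sech}(t-t')$ on $\mathbb R$ is strictly positive definite, since $\operatorname{sech}$ has a positive Fourier transform. Let $\zeta_t$ be its feature vectors, which are unit vectors in a Hilbert space $\mathcal H_0$. The next identity is the classical Blaschke factorization of the Szegő kernel, in hyperbolic coordinates.

**Lemma 5.1.** *Let $t_1,\dots,t_p$ be distinct, and let $P$ be the orthogonal projection onto the span of $\zeta_{t_1},\dots,\zeta_{t_p}$. Then*

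$$\langle\zeta_t,(I-P)\zeta_{t'}\rangle=\operatorname{sech}(t-t')\prod_{i=1}^p\tanh(t-t_i)\tanh(t'-t_i).$$

**Proof.** Call the left-hand side $C(t,t')$. Adding a node $a$ replaces it by $C(t,t')-C(t,a)C(a,t')/C(a,a)$. The claim follows by induction from

$$\operatorname{sech}(t-t')-\operatorname{sech}(t-a)\operatorname{sech}(t'-a)=\operatorname{sech}(t-t')\tanh(t-a)\tanh(t'-a),$$

which is the subtraction formula for $\cosh$. □

Each node between $t$ and $t'$ changes the sign of the product, so the interpolant records the parity of the number of nodes. For $p$ nodes spread over an interval of length $\tau$, reading this parity takes precision $e^{-O(\tau+p/\tau)}$. Thus $\gamma=e^{-L}$ should allow parities of about $L^2$ points. We combine about $N/L^2$ such parities in a vote.

**Theorem 5.2.** *Let $\gamma=e^{-L}$ with $L\ge44\log(2N)$. There are a kernel with $K(x,x)\le1$ and a distribution $\mu$ such that, for the truncated square loss,*

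$$\beta_1(n)\ge c\min\{1,L/\sqrt N\}\qquad\text{for every }N<n\le2N.$$

**Proof.** *Construction.* Put $\tau=L/44$, so that $2N\le e^\tau$. Let $m$ be the smallest even integer with $m\ge N/\tau^2$. Then $m\le N$ and $m\le3\max\{1,N/\tau^2\}$.

We work in $\mathcal H_0^m\oplus\mathbb R^Q$ with $Q=N^4$. Let $\zeta_t^j$ be the copy of $\zeta_t$ in the $j$th summand, and let $e_1,\dots,e_Q$ be the standard basis of $\mathbb R^Q$. Set

$$\delta=e^{-2\tau}\operatorname{sech}(3\tau)\ge e^{-5\tau},\qquad g=e^{-2\tau}\sum_{j=1}^m(-1)^j\zeta^j_{2\tau}.$$

An observation is of one of two types, each with probability $1/2$.

- A *counter* has feature $\delta\zeta_t^j$ and label $\operatorname{sech}(t+\tau)$, where $(j,t)$ is uniform on $\{1,\dots,m\}\times[0,\tau]$.
- A *probe* has feature $g+e_q/2$ and label $0$, where $q$ is uniform on $\{1,\dots,Q\}$.

All features have norm at most one. For a sample $S$ of size at most $2N$, let $n_j$ be the number of counters with index $j$, and define

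$$T(S)=\sum_{j=1}^m(-1)^j\,\mathbf 1_{n_j\text{ odd}}.$$

We will show that the loss at a new probe detects whether $T(S)=0$.

*Conditioning.* Let $\Gamma$ be the Gram matrix of the vectors $\zeta^{j_i}_{t_i}$ of the counters in $S$. The entry $(\Gamma^{-1})_{ii}$ is the inverse squared distance from the $i$th vector to the span of the others. By Lemma 5.1,

$$(\Gamma^{-1})_{ii}=\prod_{i'\ne i:\ j_{i'}=j_i}\coth^2(t_i-t_{i'}).$$

The substitution $\xi=\sqrt{\tanh t}$ gives

$$\int_{\mathbb R}\big(|\coth t|^{1/2}-1\big)\,dt=\int_0^1\frac{4\,d\xi}{(1+\xi)(1+\xi^2)}\le4.$$

Conditionally on the $i$th observation being a given counter, independence of the other observations yields

$$\mathbb E\big[(\Gamma^{-1})_{ii}^{1/4}\big]\le\Big(1+\frac{4}{2m\tau}\Big)^{2N}\le e^{4\tau}.$$

By Markov's inequality and a union bound, all diagonal entries are at most $e^{28\tau}$ except with probability $2Ne^{-3\tau}\le N^{-2}$. Outside this exceptional event,

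$$\|\Gamma^{-1}\|\le\operatorname{tr}\Gamma^{-1}\le e^{29\tau}.\tag{5.1}$$

*The counters.* Let $P$ project onto the span of the counters in $S$. Their minimum-norm interpolant is $w_*=\delta^{-1}P\sum_j\zeta^j_{-\tau}$. By Lemma 5.1 and the choice of $\delta$,

$$\langle w_*,g\rangle=\sum_{j=1}^m(-1)^j\Big(1-\prod_{i:\,j_i=j}\tanh(-\tau-t_i)\tanh(2\tau-t_i)\Big).$$

The factor indexed by $i$ lies in $[-1,-1+4e^{-2\tau}]$. Hence

$$|\langle w_*,g\rangle-2T(S)|\le8Ne^{-2\tau}\le4e^{-\tau}.$$

Let $w_0$ be the solution of (1.1) on the counters alone, and let $A$ be the corresponding operator from Sec. 4.1. Then $w_*-w_0=\gamma A^{-1}w_*$, and $w_*$ lies in the range of $P$. Under (5.1),

$$|\langle w_*-w_0,g\rangle|\le\gamma\delta^{-2}\|\Gamma^{-1}\|\,\|w_*\|\,\|g\|\le\gamma\delta^{-3}e^{29\tau}\,me^{-2\tau}\le e^{-\tau}.$$

Thus $|\langle w_0,g\rangle-2T(S)|\le5e^{-\tau}$.

*The probes.* Except with probability $O(N^{-2})$, the probes among the sample and the test point have distinct indices $q$. Assume this, and let $w$ be the component of the weight vector in $\mathcal H_0^m$. Minimizing over the coefficient of $e_q$ turns the cost of a training probe into $\frac{\gamma}{\gamma+1/4}\langle w,g\rangle^2$. So $w$ minimizes

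$$\langle w-w_0,A(w-w_0)\rangle+\nu\langle w,g\rangle^2$$

for some $0\le\nu\le8N\gamma$. The prediction at a test probe is therefore

$$\langle w,g\rangle=\frac{\langle w_0,g\rangle}{1+\nu\langle g,A^{-1}g\rangle},\qquad0\le\nu\langle g,A^{-1}g\rangle\le8Nme^{-4\tau}\le2e^{-2\tau}.$$

For large $N$, its loss is at most $1/2$ if $T(S)=0$, and equals $1$ otherwise.

Adding a counter changes $T$ by $\pm1$. With probability $1/4$, independently of $S_{n-1}$, the point $z_n$ is a counter and the test point is a probe. Applying the above to $S_{n-1}$ and $S_n$ gives

$$\beta_1(n)\ge\tfrac18\,\mathbb P(T(S_{n-1})=0)-O(N^{-2}).\tag{5.2}$$

*The probability of a tie.* For the sample $S_{n-1}$ and $U\subseteq\{1,\dots,m\}$,

$$\mathbb E(-1)^{\sum_{j\in U}n_j}=(1-|U|/m)^{n-1}\in[0,e^{-N|U|/m}].$$

By Fourier inversion, every vector of parities has probability at least $2^{-m}\big(2-(1+e^{-N/m})^m\big)$. Since $N/m\ge\min\{N,\log^2(2N)\}/3$ and $m\le N$, this is at least $2^{-m-1}$ for large $N$.

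Exactly $\binom m{m/2}\ge2^m/\sqrt{2m}$ parity vectors have $T=0$. Hence (5.2) gives

$$\beta_1(n)\ge\frac1{16\sqrt{2m}}-O(N^{-2}).$$

The bound $m\le3\max\{1,N/\tau^2\}$ completes the proof. □

Theorems 4.3 and 5.2 prove (1.2) and identify the threshold.

**Corollary 5.3.** *For any sequence $\gamma_N\in(0,1]$, we have $\bar\beta(N,\gamma_N)\to0$ if and only if $\log(1/\gamma_N)=o(\sqrt N)$.*

### 5.2. *The hinge loss*

The Uniform Stability bound of [1] treats all convex Lipschitz training losses alike. Theorem 4.3 has no such extension.

**Theorem 5.4.** *Replace the square loss in (1.1) by the hinge loss $(1-yf(x))_+$, and let $\psi(t,y)=\min\{1,(1-yt)_+\}$. There are a kernel with $K(x,x)\le1$, a distribution $\mu$ and $\gamma\asymp N^{-7}$ such that $\beta_1(n)\ge c$ for every $N<n\le2N$.*

**Proof.** We normalize the kernel at the end. Put $W=18N^3$, $\gamma=1/(4W^2)$ and $a=(2W+1,0,0)$. For $0\le k\le2N$, let

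$$p_k=(k,\,W+k^2,\,(-1)^k),\qquad\nu_k=p_k-ka,\qquad b_k=\langle p_k,\nu_k\rangle=W^2+k^4+1.$$

For $i\ne0$ with $0\le k+i\le2N$,

$$\langle p_{k+i}-p_k,\nu_k\rangle=Wi^2+k^2(2ki+i^2)+(-1)^i-1\ge0,\tag{5.3}$$

because $W\ge2k^3+2$.

All labels equal $1$. The features lie in $\mathbb R^3\oplus\mathbb R^Q$, with $Q=N^4$, and are of three equally likely types:

- the *counter* $2\gamma a$;
- the *wall* $\nu_k/b_k$, with $k$ uniform on $\{0,\dots,2N\}$;
- the *probe* $(0,0,1)+Re_q$, with $q$ uniform and $R^2=128N$.

Suppose that the sample contains exactly $k$ counters and at least one copy of wall $k$. Let $F_0$ be the objective on $\mathbb R^3$ with the probes omitted. At $p_k$, the counters have margin below one and wall $k$ has margin one. By (5.3), all other walls have margin at least one. The identity

$$2\gamma p_k=k\,(2\gamma a)+2\gamma b_k\,(\nu_k/b_k),\qquad0\le2\gamma b_k\le1,$$

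is then the subgradient condition for $p_k$ to minimize $F_0$.

Extend $p_k$ by giving weight $2/R$ to each $e_q$ that occurs in the sample. This makes all probe losses zero, at an extra cost of at most $8N\gamma/R^2=\gamma/16$. The full objective is at least $F_0(w)\ge F_0(p_k)+\gamma\|w-p_k\|^2$, where $w$ is the component in $\mathbb R^3$. Hence the minimizer has $\|w-p_k\|\le1/4$, and its prediction at an unseen probe is within $1/4$ of $(-1)^k$.

Now let $k$ be the number of counters in $S_{n-1}$. The loss changes by at least $3/4$ if $S_{n-1}$ contains walls $k$ and $k+1$, the point $z_n$ is a counter, and the test point is an unseen probe. With probability tending to one, $S_{n-1}$ has at least $N/4$ walls. Given the types, their indices are independent and uniform. So this event has probability at least $c$.

Finally, divide all features by $\sqrt{129N}$ and $\gamma$ by $129N$. The predictions are unchanged, $K(x,x)\le1$, and $\gamma\asymp N^{-7}$. □

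### 5.3. *A single sample size*

The familiar interpolation peak shows that the rate of Theorem 4.3 cannot hold for each $n$ separately.

**Example 5.5.** Take the linear kernel, $x\sim\mathcal N(0,I_n/n)$, $y=n^{-1/2}$ and $\gamma=n^{-3}$. For $k\in\{n-1,n\}$, the inverse Gram matrix of $S_k$ has norm $O_P(n^2)$, by [5] and interlacing. By the inverse Wishart law, the squared norm of the minimum-norm interpolant is $k$ divided by a chi-square variable with $n-k+1$ degrees of freedom. Replacing $f_{S_k}$ by this interpolant therefore changes the test prediction by $o_P(1)$.

Let $\nu$ be a unit normal to $x_1,\dots,x_{n-1}$. Adding $z_n$ changes the interpolant at $x$ by its residual at $z_n$ times $\langle x,\nu\rangle/\langle x_n,\nu\rangle$. Hence $(f_{S_{n-1}}(x),f_{S_n}(x))$ converges in law to

$$\frac{(g_1,\ g_1-g_2g_3/g_4)}{\sqrt{g_5^2+g_6^2}},$$

where the $g_i$ are independent standard normal variables. For the truncated square loss, $\beta_1(n)$ thus has a positive limit.

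To obtain $K(x,x)\le1$, replace $x$ by zero when $\|x\|>2$, then halve the features and divide $\gamma$ by four. The limit is unchanged.

## 6. Summary and Open Problems

For regularized least squares, different notions of stability need very different amounts of regularization. Uniform Stability and Average Stability can fail as soon as $\lambda\le1/n$. $L_1$-stability holds at most sample sizes, for every bounded kernel and every distribution, as long as $\log(1/\lambda)=o(\sqrt n)$. The threshold is sharp, and so is the rate $\log(1/\lambda)/\sqrt n$ in the range of (1.2).

The hinge loss can be unstable with polynomially small $\lambda$. Which training losses behave like the square loss? The logistic loss is a natural first case, since it is analytic but has no exact update like (4.4).

We have considered the deletion of one point. For $k$ points, the triangle inequality multiplies our bound by $k$. Can this factor be replaced by $\sqrt k$?

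Finally, Example 5.5 shows that stability at *every* sample size requires $\lambda$ to be at least a negative power of $n$. What is the critical power?
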